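# Polynomial Sample Complexity of Incremental Intervention Effects under Heterogeneous Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental intervention multiplies the odds of treatment by $\delta$ at each of $T$ timepoints. Its effect can be estimated far more precisely than that of a deterministic intervention, but the standard estimators still have variance exponential in $T$. We remove this exponential cost when each subject follows a hidden Markov decision process with at most $S$ states. The dynamics may differ arbitrarily between subjects, and we assume no mixing, observability or treatment positivity. For fixed $S$ and $\delta$, an explicit linear estimator reaches accuracy $\varepsilon$ with $T^{O(\log(1/\varepsilon))}$ subjects, and this order is optimal. The always-treated effect needs more than $2^{\sqrt T}$ subjects in the same model. We determine the exact exponent for $S=2$, and for every $S$ when outcomes are discounted. The upper bound allows dropout and estimated nuisance functions. It rests on a theorem about matrices: if a complex matrix has unit row sums and entries in a narrow sector, then its powers are bounded by a constant depending only on its dimension.

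## 1 Introduction

Diaries, phones and wearable devices now let investigators record treatments at hundreds of timepoints per subject. Under sequential ignorability, the effect of a treatment sequence is identified for any number of timepoints $T$ (Robins, 1986). Estimating it is much harder, because the chance that a subject follows a prescribed sequence typically decays exponentially in $T$.

Kennedy (2019) proposed incremental interventions, which shift the odds of treatment and so need no positivity assumption. Kim, Kennedy and Naimi (2021) extended them to repeated outcomes and dropout, and asked how they behave as $T$ grows. They showed that the variance of the inverse-probability-weighted (IPW) estimator of an incremental effect is an exponentially small fraction of that for the always-treated effect. However, both variances grow exponentially. With constant propensity score $p\in(0,1)$, the incremental weights have second moment
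$$
\left\{\frac{\delta^2p+1-p}{(\delta p+1-p)^2}\right\}^T ,
$$
and the nonparametric efficiency bound inherits this factor when outcomes are noisy. The comparison therefore leaves open whether a long study can be tractable for incremental effects while being intractable for deterministic ones.

Known ways around the exponential cost need conditions that are hard to defend with human subjects. One can assume that the observed covariates form a Markov state (Liu et al., 2018; Kallus and Uehara, 2020). One can allow hidden states, provided that the data reveal and cover them (Zhang and Jiang, 2025). Hu and Wager (2023), whose model is closest to ours, let every subject have their own hidden dynamics, but require mixing in time $t_0$. Their minimax rate has an exponent of order $1/t_0$, so it gives no polynomial guarantee when memory lasts as long as the study. This happens with absorbing events, such as the pregnancy outcomes analyzed by Kim et al. (2021). Finally, Lai and Wager (2026) avoid structural assumptions by targeting infinitesimal policy changes, which here means the slope of the effect curve at $\delta=1$.

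In this paper we give every subject their own hidden dynamics and bound the number of states, with no mixing condition. The resulting model is infinite dimensional and not Markov in the observed data. We show that the incremental effect curve is bounded and analytic on a complex domain that does not shrink with $T$. This leads to a truncated IPW estimator whose sample complexity is polynomial in $T$ at every fixed accuracy. We prove lower bounds of the same form, which match exactly in several cases. For example, with two states and $n=T^\kappa$ subjects, the minimax error is
$$
\left(\frac{|\delta-1|}{\delta+1}\right)^{\kappa(1+o(1))}
$$
as $T$ and $\kappa$ grow. No polynomial sample size suffices for the always-treated effect.

Several of our tools have precedents. Taylor expansions in the policy appear in Tang et al. (2020) and Farias et al. (2022), and low-degree weights in Cortez-Rodriguez et al. (2023). Summing a Taylor series after a conformal change of variable is classical (see Barvinok, 2016; Trefethen, 2020). Our eigenvalue argument develops the polygon method of Dmitriev and Dynkin (1946). Our main lower bound combines the finite-memory machine of Hellman and Cover (1970) with moment matching (e.g., Wu and Yang, 2016).

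## 2 Setup

We use the data structure of Kim et al. (2021). At time $t$ a subject has covariates $X_t$ in an arbitrary measurable space, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t\in[0,1]$. Overbars denote histories, and $H_t=(\overline X_t,\overline A_{t-1},\overline Y_{t-1})$. The indicators $1=R_1\ge R_2\ge\cdots$ record whether the subject is still in the study, and $(Y_{t-1},X_t,A_t)$ is observed when $R_t=1$. We have $n$ independent and identically distributed subjects, and $\mathbb P_n$ denotes their sample average.

**Assumption A1 (finite-state dynamics).** Each subject has an unobserved type $V$, with arbitrary distribution, and unobserved states $U_t\in\{1,\dots,S\}$, where $S\ge2$. Given $V=v$ and all previously generated variables,
$$
U_1\sim\mu_v,\qquad X_t\sim G_v(\cdot\mid U_t),\qquad (Y_t,U_{t+1})\sim\Gamma_v(\cdot\mid U_t,X_t,A_t).
$$

**Assumption A2 (sequential ignorability).** Given $(V,\overline U_t,H_t)$, the treatment $A_t$ is Bernoulli with mean $p(X_t)\in[0,1]$.

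**Assumption A3 (dropout at random).** Given $R_t=1$ and the full data, $R_{t+1}=1$ with probability $\omega_t(H_t,A_t)$. Moreover $\Omega:=\prod_{t\le T}\omega_t(H_t,A_t)\ge w>0$ almost surely. The number $w$ may depend on $T$.

The laws $\mu_v,G_v,\Gamma_v$ are unknown and unrestricted. The chains may be reducible, periodic or arbitrarily slow, and the covariates need not reveal the state. Baseline covariates can be included in $X_t$ through $G_v$. Finite summaries of the past, such as the previous treatment, can be included by enlarging the state. The propensity score, which we call $p$ so as to reserve $\pi$ for the constant, may equal zero or one.

The incremental effect $\psi_T(\delta)$ is the mean of $Y_T$ when $p$ is replaced at every timepoint by $\delta p/(\delta p+1-p)$. We also consider the discounted effect
$$
\psi^\circ_T(\delta)=\sum_{t\ge1}\frac1T\Big(1-\frac1T\Big)^{t-1}\psi_t(\delta).
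$$
This is the effect on an outcome measured at an independent geometric time $\tau$ with mean $T$. For this estimand we take the data to be $(\tau,\overline X_\tau,\overline A_\tau,Y_\tau)$, without dropout.

## 3 Identification and Analytic Extension

Write $\theta=\log\delta$ and
$$
W_T(\theta)=\prod_{t=1}^T\frac{e^{\theta A_t}}{p(X_t)e^\theta+1-p(X_t)} .
$$
This is the likelihood ratio of the intervened process to the observational one. As in Kim et al. (2021), the effect is therefore identified by
$$
\psi_T(e^\theta)=\mathbb E\{W_T(\theta)\,Y_TR_{T+1}/\Omega\}.\tag{1}
$$
In general the weights have bounded variance only for $|\theta|=O(T^{-1/2})$. We will show that the curve on this short interval determines the rest of it stably.

The reason is the following property of matrices. Let $\mathcal C(\alpha)=\{re^{i\phi}:r\ge0,\ |\phi|\le\alpha\}$, and let $\|\cdot\|_\infty$ denote the maximum absolute row sum.

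**Theorem 3.1.** *Let $K$ be a complex $S\times S$ matrix whose rows sum to one and whose entries lie in $\mathcal C(\alpha)$, with $\alpha\le1/(1100S^3)$. Then*
$$
\sup_{t\ge0}\|K^t\|_\infty\le 2eS\,8^S .
$$

The proof is in Appendix A.1. The triangle inequality gives only $(\cos\alpha)^{-t}$. Perturbation theory would require a spectral gap, and complex Perron–Frobenius theory (Rugh, 2010) requires strict contraction of a cone. Theorem 3.1 allows the entries to vanish or to have arbitrarily different magnitudes.

Call $b>1/2$ *admissible with bound $M$* for a curve $\psi$ if $\theta\mapsto\psi(e^\theta)$ extends analytically to the strip $|\operatorname{Im}\theta|<\pi/(2b)$, with modulus at most $M$.

**Theorem 3.2.** *Under A1 and A2, the following values of $b$ are admissible, with a bound $M$ that depends only on $S$ and $b$.*

- *(a) For $\psi_T$: every $b\ge2000S^3$, with $M=6S\,8^S$.*
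- *(b) For $\psi_T$ when $S=2$: every $b>1$.*
- *(c) For $\psi_T^\circ$: every $b>S-1$.*
- *(d) For $\psi_T^\circ$ when $p$ is constant: every $b>(S-1)/2$.*

The proof is in Appendix A.2. The theorem implies that the effect curve cannot develop a sharp threshold in $\delta$, however long the study runs. The lower bounds in Section 5 show that the cutoffs in (b)–(d) cannot be reduced.

**Remark 1.** If each type's dynamics change at $J$ type-specific times, the proof of (a) goes through with $M^{J+1}$ in place of $M$. Arbitrary variation in time cannot be allowed. Take $p\equiv1/2$, split time into $2^\ell$ blocks of length $\ell$, and let $Y_T$ indicate that some block is fully treated. This is the "tribes" function of Ben-Or and Linial (1985), and three states with time-varying transitions compute it. Its effect curve tends to a step at $\delta=1$.

## 4 Estimation and Inference

### 4.1 Proposed Estimator

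Fix an admissible $b$. The function
$$
\theta_b(\zeta)=\frac1b\log\frac{1+\zeta}{1-\zeta}
$$
maps the unit disc onto the strip $|\operatorname{Im}\theta|<\pi/(2b)$. It sends $\zeta_\delta=(\delta^b-1)/(\delta^b+1)$ to $\log\delta$. Define
$$
\rho_b(\delta)=|\zeta_\delta|=\frac{|\delta^b-1|}{\delta^b+1}<1 .
$$
Expand each subject's weight as $W_T(\theta_b(\zeta))=\sum_{j\ge0}W_{T,j}\zeta^j$. For an integer $k\ge1$, our estimator is
$$
\widehat\psi_T(\delta)=\sum_{j=0}^k\widehat c_j\,\zeta_\delta^{\,j},\qquad \widehat c_j=\mathbb P_n\{W_{T,j}\,Y_TR_{T+1}/\Omega\}.\tag{2}
$$
For the discounted effect we use $\widehat c_j=\mathbb P_n(W_{\tau,j}Y_\tau)$.

The choice $k=\infty$ recovers the IPW estimator of Kim et al. (2021). The term $j=1$ uses the policy-gradient score, since $W_{T,1}=(2/b)\sum_t\{A_t-p(X_t)\}$. The coefficients take $O(Tk^2)$ operations per subject to compute, by multiplying truncated power series. No hidden state, transition law or type distribution is estimated.

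### 4.2 Finite-Sample Theory

We first treat $p$ and $\omega_t$ as known. Proofs for this section are in Appendix A.3.

**Theorem 4.1.** *Assume A1–A3, and let $b$ be admissible with bound $M$. There is a random variable $\Delta$ such that, simultaneously for all $\delta>0$,*
$$
|\widehat\psi_T(\delta)-\psi_T(\delta)|\le\frac{M\rho_b(\delta)^{k+1}}{1-\rho_b(\delta)}+\Delta,
\qquad 
\mathbb E\Delta^2\le\frac{\{33(1+T/k)\}^k}{nw}.
$$
*The same holds for the discounted effect with $\mathbb E\Delta^2\le(50T)^k/n$.*

Let $\sigma^2$ denote the bound on $\mathbb E\Delta^2$. By Markov's inequality, replacing $\Delta$ by $\sigma/\sqrt\gamma$ gives a confidence band for the entire curve with finite-sample coverage at least $1-\gamma$.

**Corollary 4.1.** *Fix $S$, $\delta\ne1$ and a value of $b$ from Theorem 3.2. For $\varepsilon\in(0,1)$ there is an integer*
$$
k=\frac{\log(1/\varepsilon)}{\log\{1/\rho_b(\delta)\}}+O(1),
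$$
*not depending on $T$, such that (2) has mean absolute error at most $\varepsilon$ whenever $nw\ge4(66T)^k/\varepsilon^2$.*

Thus the required sample size is polynomial in $T$, even if the probability of completing the study decays polynomially.

In observational studies the nuisance functions must be estimated. Let $\widetilde\psi_T$ be (2) computed with estimates $\widehat p\in[0,1]$ and $\widehat\Omega=\prod_t\widehat\omega_t>0$ obtained from an independent sample.

**Theorem 4.2.** *Under A1–A3,*
$$
\mathbb E\sup_{\delta>0}|\widetilde\psi_T(\delta)-\widehat\psi_T(\delta)|\le6(20T)^ke_n,
$$
*where*
$$
e_n=\mathbb E\left[\frac{R_{T+1}}{\Omega}\left\{\Big|\frac{\Omega}{\widehat\Omega}-1\Big|+\frac1T\sum_{t=1}^T|\widehat p(X_t)-p(X_t)|\right\}\right].
$$

Hence the sample size stays polynomial whenever $w\ge T^{-C}$ and $e_n\le T^Cn^{-\beta}$, for any $\beta>0$.

**Remark 2.** The number of states need not be known. Suppose $T\to\infty$ and $\kappa=\log(nw)/\log T\to\infty$, and take $k=\lfloor\kappa/2\rfloor$ and $b=\sqrt{\log k}$. Then $1-\rho_b(\delta)=k^{-o(1)}$, so (2) is consistent for every fixed $S$ and $\delta$.

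**Remark 3.** The estimator also improves rates when the dynamics mix slowly. Suppose there is no dropout and $|\psi_t(\delta)-\psi_\infty(\delta)|\le Ce^{-t/t_0}$ for an integer $t_0\ge2$. Apply Theorem 4.1 with $k=\lfloor\log n/\{2\log(50t_0)\}\rfloor$ and $T=kt_0$. Then $\mathbb E\Delta\le n^{-1/4}$, and the long-run effect $\psi_\infty(\delta)$ is estimated at rate $n^{-c/\log t_0}$ for some $c=c(S,\delta)>0$. Under mixing and overlap alone, the minimax exponent is of order $1/t_0$ (Hu and Wager, 2023).

## 5 Infinite Time Horizon Analysis

We now ask what any estimator can achieve as $T$ grows. As in Section 6 of Kim et al. (2021), suppose that the propensity score is known, there is no dropout, and the data are $(\overline X_T,\overline A_T,Y_T)$. Define the minimax risk
$$
\mathcal R(n,T)=\sup_p\ \inf_{\widehat\psi}\ \sup_{\mathbb P}\ \mathbb E|\widehat\psi-\psi_T(\delta)|,
$$
where $\mathbb P$ ranges over all laws satisfying A1 and A2 with propensity score $p$. Define $\mathcal R^\circ(n,T)$ in the same way for the discounted effect.

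**Theorem 5.1.** *Fix $S\ge2$ and $\delta\ne1$. Let $n,T\to\infty$ and put $\kappa=\log n/\log T$.*

*(a) $\mathcal R(n,T)\to0$ if and only if $\kappa\to\infty$. The same holds for $\mathcal R^\circ$.*

*For (b)–(d), suppose that $\kappa\to\infty$ and $\log n=T^{o(1)}$.*

*(b) For every $S$,*
$$
\rho_{S-1}(\delta)\le\liminf\mathcal R(n,T)^{1/\kappa}\le\limsup\mathcal R(n,T)^{1/\kappa}\le\rho_{2000S^3}(\delta).
$$

*(c) For $S=2$,*
$$
\mathcal R(n,T)^{1/\kappa}\to\frac{|\delta-1|}{\delta+1}.
$$

*(d) For every $S$,*
$$
\mathcal R^\circ(n,T)^{1/\kappa}\to\frac{|\delta^{S-1}-1|}{\delta^{S-1}+1}.
$$
*If the supremum over $p$ is replaced by $p\equiv1/2$, the limit is $\rho_{(S-1)/2}(\delta)$.*

*(e) If $S\ge4$ and all of $Y_1,\dots,Y_T$ are observed, then (a) and (b) still hold for $\mathcal R$, with $\rho_{S-3}$ in place of $\rho_{S-1}$.*

The proof is in Appendix A.4. The same bounds can be expressed as sample sizes.

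**Corollary 5.1.** *Let $n^*(\varepsilon,T)$ be the least $n$ with $\mathcal R(n,T)\le\varepsilon$. As $T\to\infty$ and then $\varepsilon\to0$, all limit points of*
$$
\frac{\log n^*(\varepsilon,T)}{\log T\,\log(1/\varepsilon)}
$$
*lie between $1/\log\{1/\rho_{S-1}(\delta)\}$ and $1/\log\{1/\rho_{2000S^3}(\delta)\}$. For $S=2$, and for the discounted effect with any $S$, the lower value is the limit.*

For instance, with two states and $\delta=2$, accuracy $\varepsilon$ takes $T^{(1+o(1))\log_3(1/\varepsilon)}$ subjects. Part (a) also sets a limit on what can be hoped for. A sample size comparable to $T$ never gives uniform consistency, even with two states.

The next theorem concerns the always-treated effect $\psi_{at}=\mathbb E(Y_T^{(1,\dots,1)})$.

**Theorem 5.2.** *Let $S=2$ and $p\equiv1/2$, and let outcomes be recorded at every timepoint. There is an absolute constant $c>0$ such that the following hold for all large $T$ and all $n\le2^{\sqrt T}$.*

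- *(a) Without dropout, every estimator of $\psi_{at}$ has worst-case mean absolute error at least $c$.*
- *(b) With $\omega_t\equiv1/2$, the same is true of every estimator of $\psi_T(\delta)$, for every $\delta$.*

The proof is in Appendix A.5. Part (a) and Corollary 4.1 separate the two estimands in one model, over all estimators, in a setting where treatment positivity holds. Part (b) shows that dropout must be controlled cumulatively, as through $w$ in A3. A lower bound on each $\omega_t$ separately does not give a polynomial sample size.

## 6 Discussion

The advantage of incremental effects observed by Kim et al. (2021) can be much larger than a ratio of exponentially growing variances. In any population of finite-state subjects, these effects can be estimated to fixed accuracy from polynomially many trajectories, while the always-treated effect in general cannot.

The guarantees describe growth in $T$ and do not imply that small samples suffice. For $\delta>1$, the exponent in Corollary 5.1 is necessarily at least of order $\delta^{S-1}\log(1/\varepsilon)$. The general value $b=2000S^3$ is too conservative for practical use, and we have not determined the exact exponent for undiscounted effects when $S>2$.

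There are two further questions. The first is whether repeated outcomes lower the exponent; for $S\ge4$, Theorem 5.1(e) shows that they cannot change its order in $\varepsilon$. The second is how far the results extend to propensity scores with unbounded memory, which cause exponential lower bounds in related problems (Jajoo, 2026).

## References

Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

Dmitriev, N. and Dynkin, E. (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10.

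Farias, V. F., Li, A. A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.

Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Annals of Mathematical Statistics* 41.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research* 21.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. *Journal of Causal Inference* 9. arXiv:1907.04004.

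Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

LeVeque, R. J. and Trefethen, L. N. (1984). On the resolvent condition in the Kreiss matrix theorem. *BIT* 24.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Rugh, H. H. (2010). Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory. *Annals of Mathematics* 171.

Spijker, M. N. (1991). On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT* 31.

Tang, Y., Valko, M. and Munos, R. (2020). Taylor expansion policy optimization. *ICML*.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.

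Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*. arXiv:2503.01134.

## Appendix A: Proofs

For $\alpha<\pi/2$, the sector $\mathcal C(\alpha)$ is a convex cone. Taking real parts shows that
$$
\Big|\sum_jz_j\Big|\ge\cos\alpha\sum_j|z_j|\qquad\text{for }z_j\in\mathcal C(\alpha).\tag{3}
$$
We also use the following bound for the geometric time $\tau$:
$$
\mathbb E\Big(1+\frac1{2T}\Big)^\tau=\frac{2T+1}{T+1}\le2.\tag{4}
$$

### A.1 Proof of Theorem 3.1

We first locate the eigenvalues.

**Lemma A.1.** *If a complex $S\times S$ matrix has unit row sums and entries in $\mathcal C(\alpha_0)$, where $\alpha_0=1/(500S^3)$, then its spectral radius is one.*

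*Proof.* **Step 1: an inequality for eigenvalues.** Let $K$ have unit row sums and entries in $\mathcal C(\beta)$, with $\beta<\pi/2$. Let $\lambda\ne1$ be an eigenvalue and put $\gamma=(\lambda-1)/|\lambda-1|$. We claim that
$$
\frac8{\pi^2S}\le4S\beta+2\pi\max(0,-\operatorname{Re}\gamma).\tag{5}
$$

Take an eigenvector $x$ with $\max_u|x_u|=1$. It is not constant, since $\lambda\neq1$. Let $h(\phi)=\max_u\operatorname{Re}(e^{-i\phi}x_u)$, and let $x(\phi)$ be a vertex of the convex hull of $\{x_u\}$ attaining this maximum. The circle of angles splits into at most $S$ arcs, each of length at most $\pi$, on which $x(\phi)$ is constant.

Define $F(\phi)=\operatorname{Re}\{\gamma e^{-i\phi}x(\phi)\}$, so that $|F|\le1$. The function $h$ is Lipschitz and periodic, and $e^{-i\phi}x(\phi)=h(\phi)+ih'(\phi)$ almost everywhere. Also $h\le1$ and $h(\phi)+h(\phi+\pi)\ge0$. Therefore
$$
\int F=\operatorname{Re}\gamma\int h\ \ge\ -2\pi\max(0,-\operatorname{Re}\gamma).
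$$

Suppose $[\phi-\beta,\phi+\beta]$ lies within one arc, whose vertex is $x_u$. Since the rows sum to one,
$$
e^{-i\phi}(\lambda-1)x_u=\sum_{u'}|K_{uu'}|\,e^{-i(\phi-\arg K_{uu'})}(x_{u'}-x_u).
$$
Each term has nonpositive real part, because $x_u$ attains the maximum in direction $\phi-\arg K_{uu'}$. Thus $F\le0$ outside a set of measure at most $2S\beta$. It follows that $\int|F|=2\int F_+-\int F$ is at most the right side of (5).

For the other side, let arc $j$ have length $\ell_j$ and a vertex of modulus $m_j\le1$. On this arc $F$ is a sinusoid of amplitude $m_j$. The integral of $|F|$ is smallest when the arc is centered at a zero, so it is at least
$$
2m_j\{1-\cos(\ell_j/2)\}\ge2m_j\ell_j^2/\pi^2 .
$$
Some $x_u$ equals $e^{i\phi_0}$, so $|x(\phi)|\ge h(\phi)\ge\cos(\phi-\phi_0)$. Hence $\sum_jm_j\ell_j\ge2$. By Cauchy–Schwarz,
$$
\int|F|\ge\frac2{\pi^2}\,\frac{(\sum_jm_j\ell_j)^2}{\sum_jm_j}\ge\frac8{\pi^2S},
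$$
which proves (5).

**Step 2: passing to a power.** Now let $K$ be as in the lemma. One is an eigenvalue. Suppose another eigenvalue has $|\lambda|>1$. By the pigeonhole principle there is an integer $1\le N\le50S$ with $|\arg\lambda^N|\le2\pi/(50S)$. The matrix $K^N$ has unit row sums and entries in $\mathcal C(\beta)$, where $\beta=N\alpha_0\le1/(10S^2)$.

In the triangle with vertices $0,1,\lambda^N$, the angle at $1$ exceeds the angle at $\lambda^N$, because $|\lambda^N|>1$. Hence
$$
|\arg(\lambda^N-1)|\le\pi/2+|\arg\lambda^N|/2,
$$
which also holds trivially if $\lambda^N$ is real. So the number $\gamma$ associated with $\lambda^N$ satisfies $-\operatorname{Re}\gamma\le\pi/(50S)$. Applying (5) to $K^N$ gives
$$
0.81<\frac8{\pi^2}\le0.4+\frac{2\pi^2}{50}<0.80,
$$
a contradiction. ∎

We use two published inequalities.

- **Bernstein's inequality.** A complex polynomial $f$ of degree at most $d$ satisfies $|f(i)|\le(1+\sqrt2)^d\max_{[-1,1]}|f|$.
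- **Spijker's lemma** (Spijker, 1991). If $g$ is a ratio of polynomials of degree at most $S$, with no pole on a given circle, then $\oint|g'|\,|dz|\le2\pi S\max|g|$ on that circle.

*Proof of the theorem.* Write $K=P+iB$ with $P$ and $B$ real. Then $P$ is stochastic, $B$ has zero row sums, and $|B|\le(\tan\alpha)P$ entrywise. Put $K_s=P+sB$. This matrix is stochastic for $s\in[-1,1]$. Since $2\tan\alpha\le\sin\alpha_0$, it satisfies the hypotheses of Lemma A.1 for all complex $|s|\le2$.

Fix $|z|<1$, a state $u$, and a complex vector $y$ with entries of modulus at most one. The polynomial $d(s)=\det(I-zK_s)$ has degree at most $S$ and no zero in $|s|\le2$. Factoring it gives
$$
2^{-S}\le|d(s)/d(0)|\le(3/2)^S\qquad\text{for }|s|\le1 .
$$
By Cramer's rule, $f(s)=d(s)\{(I-zK_s)^{-1}y\}_u$ is a polynomial of degree less than $S$. For $s\in[-1,1]$, stochasticity gives $|f(s)|\le(3/2)^S|d(0)|/(1-|z|)$. Bernstein's inequality now bounds $g(z):=\{(I-zK)^{-1}y\}_u=f(i)/d(i)$ by
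$$
|g(z)|\le\frac{\{3(1+\sqrt2)\}^S}{1-|z|}\le\frac{8^S}{1-|z|}.
$$

We finish as in LeVeque and Trefethen (1984). On the unit disc, $g(z)=\sum_tz^t(K^ty)_u$. For $t\ge1$ take $r=t/(t+1)$. Cauchy's formula and Spijker's lemma give
$$
t\,|(K^ty)_u|=\Big|\frac1{2\pi i}\oint_{|z|=r}g'(z)z^{-t}dz\Big|\le\frac{r^{-t}S\,8^S}{1-r}\le eS\,8^S(t+1).
$$
Dividing by $t$ and maximizing over $u$ and $y$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

Put $\alpha=\pi/(2b)$ and let $|\operatorname{Im}\theta|<\alpha$. Define
$$
q_\theta(1\mid x)=\frac{p(x)e^\theta}{p(x)e^\theta+1-p(x)},\qquad q_\theta(0\mid x)=1-q_\theta(1\mid x).
$$
It suffices to treat a single type $v$, since an average of uniformly bounded analytic functions is analytic. Dropping $v$ from the notation, set
$$
K_{uu'}=\int\sum_aq_\theta(a\mid x)\,\Gamma(U_{t+1}=u'\mid u,x,a)\,G(dx\mid u).
$$
Define $y_u$ in the same way, with the conditional mean of $Y_t$ in place of the transition probability. Both are analytic in $\theta$, and $K$ has unit row sums. For real $\theta$, the effect for this type is $\mu K^{T-1}y$.

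In cases (a)–(c) we have $\alpha<\pi/2$. The argument of $pe^\theta+1-p$ lies between $0$ and $\operatorname{Im}\theta$, so $q_\theta(a\mid x)\in\mathcal C(\alpha)$. Hence the entries of $K$ lie in $\mathcal C(\alpha)$, and the set of zero entries does not depend on $\theta$. By (3), $|y_u|\le1/\cos\alpha$.

**(a)** Here $\alpha\le1/(1100S^3)$. Theorem 3.1 gives $|\mu K^{T-1}y|\le2eS8^S/\cos\alpha\le6S8^S$.

**(b)** Let $a=K_{12}$ and $a'=K_{21}$. Since $\operatorname{Re}e^\theta\ge0$, we have $|2q_\theta(1\mid x)-1|\le1$. Each of $a,a'$ is an average of the points $0$, $1$, $q_\theta(1\mid x)$ and $q_\theta(0\mid x)$, and so lies within distance $1/2$ of $1/2$. Therefore $|1-a-a'|\le1$. Unless $K=I$,
$$
K^t=I+\frac{1-(1-a-a')^t}{a+a'}\,(K-I).
$$
By (3), $\|K^t\|_\infty\le1+4/\cos\alpha$.

**(c)** Let $K'=(1-1/T)K+\mathbf 1\mu/T$. For real $\theta$ this stochastic matrix has the unique stationary vector $\nu=T^{-1}\mu\{I-(1-1/T)K\}^{-1}$, and the discounted effect is $\nu y$.

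The Markov chain tree theorem (see Anantharam and Tsoucas, 1989) states that $\nu_u=m_u/\sum_{u'}m_{u'}$, with positive denominator. Here $m_u$ is the sum, over spanning trees directed toward $u$, of the product of the $S-1$ entries of $K'$ on the edges of the tree.

For complex $\theta$, these products lie in $\mathcal C((S-1)\alpha)$, and they are not all zero. Since $(S-1)\alpha<\pi/2$, inequality (3) shows that the denominator does not vanish and that $\sum_u|\nu_u|\le1/\cos\{(S-1)\alpha\}$. This gives the bounded analytic extension.

**(d)** Now $(pe^\theta+1-p)K'=pe^\theta K_1'+(1-p)K_0'$ for fixed stochastic matrices $K_0',K_1'$. Up to a common factor, each $m_u$ is therefore a polynomial in $e^\theta$ of degree at most $S-1$ with nonnegative coefficients. After a common rotation, all its terms lie in $\mathcal C((S-1)\alpha/2)$, and $(S-1)\alpha/2<\pi/2$. In the same way, $|y_u|\le1/\cos(\alpha/2)$. We conclude as in (c). ∎

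### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* Write $\psi_T(e^{\theta_b(\zeta)})=\sum_jc_j\zeta^j$. Admissibility and Cauchy's estimate give $|c_j|\le M$. The first inequality follows with $\Delta=\sum_{j\le k}|\widehat c_j-c_j|$.

To bound $\Delta$, let $|\zeta|=r\le1/3$ and $\theta=\theta_b(\zeta)$. Since $b>1/2$, we have $|\theta|\le4\operatorname{artanh}r<\pi/2$. With $p=p(X_t)$, the $t$-th factor of $W_T(\theta)$ equals
$$
1+\frac{(A_t-p)(e^\theta-1)}{pe^\theta+1-p}.
$$
Because $\operatorname{Re}e^\theta\ge0$, we have $|pe^\theta+1-p|^2\ge2p(1-p)|e^\theta|$. Given $H_t$, the expected squared modulus of this factor is therefore at most
$$
1+2|\sinh(\theta/2)|^2\le1+\frac{8r^2}{(1-r^2)^2}\le1+11r^2 .
$$
Iterated expectation and Parseval's identity yield
$$
\sum_jr^{2j}\,\mathbb EW_{T,j}^2\le(1+11r^2)^T.\tag{6}
$$
In particular, the series for the weight converges in $L^2$ when $|\zeta|<r$. Comparing coefficients in (1) gives $\mathbb E\widehat c_j=c_j$. By A3, $\operatorname{Var}(\widehat c_j)\le\mathbb EW_{T,j}^2/(nw)$. Cauchy–Schwarz now gives
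$$
\mathbb E\Delta^2\le\Big(\sum_{j\le k}r^{-2j}\Big)\frac{(1+11r^2)^T}{nw}.
$$
With $r^2=k/\{11(T+k)\}$, this is at most $1.1\{11e(1+T/k)\}^k/(nw)$, which implies the stated bound.

For the discounted effect take $r^2=1/(22T)$ and average (6) over $\tau$ using (4). The same argument gives $\mathbb E\Delta^2\le2.2(22T)^k/n\le(50T)^k/n$. ∎

*Proof of Corollary 4.1.* Take the least $k\ge1$ for which the first term in Theorem 4.1 is at most $\varepsilon/2$. Both bounds on $\mathbb E\Delta^2$ are at most $(66T)^k/(nw)\le\varepsilon^2/4$. ∎

*Proof of Theorem 4.2.* On the circle $|\zeta|=1/(20T)$ we have $|\theta|\le1/(4T)$ and $|e^\theta-1|\le1/(2T)$. Regard $W_T$ as a function of the $T$ propensity values $p_t\in[0,1]$. Then
$$
|W_T|\le e^{1/4}\{1-1/(2T)\}^{-T}\le3,\qquad|\partial W_T/\partial p_t|\le3/T .
$$
Writing $\widehat W_T$ for the estimated weight, we obtain
$$
\Big|\frac{\widehat W_T}{\widehat\Omega}-\frac{W_T}{\Omega}\Big|\le\frac3\Omega\left\{\Big|\frac\Omega{\widehat\Omega}-1\Big|+\frac1T\sum_t|\widehat p(X_t)-p(X_t)|\right\}.
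$$
By Cauchy's estimate, the $j$-th Taylor coefficient of this difference is at most $(20T)^j$ times the right side in modulus. Multiply by $Y_TR_{T+1}$, sum over $j\le k$, and take expectations. ∎

### A.4 Proofs of Theorem 5.1 and Corollary 5.1

By exchanging the treatment labels we may assume $\delta>1$. Fix $\eta\in(0,1/2]$. Let the $X_t$ be fair bits, drawn independently of the type and state, and set $p(0)=\eta$ and $p(1)=1-\eta$.

The variables $D_t=A_t-X_t\in\{-1,0,1\}$ are independent and identically distributed. Their law is symmetric in the observational study. Under the intervention they equal $\pm1$ with probabilities $q_\pm>0$, where
$$
\Lambda:=\frac{q_+}{q_-}=\delta\,\frac{\delta(1-\eta)+\eta}{\delta\eta+1-\eta}>1 .
$$
Thus $\Lambda=\delta$ when $\eta=1/2$, and $\Lambda\to\delta^2$ as $\eta\to0$. Put
$$
m=S-1,\qquad\rho=\frac{\Lambda^{m/2}-1}{\Lambda^{m/2}+1}.
$$
In this subsection, $c$ and $C$ denote positive constants depending only on $S,\delta,\eta$.

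**Lemma A.2.** *Suppose $T\ge C$, $1\le k\le T^{1/6}$ and $n\le(cT/k^2)^k$. With this propensity score, the minimax risks for $\psi_T(\delta)$ and $\psi_T^\circ(\delta)$ are at least $c\rho^kk^{-3/2}$. With $S+2$ states, the same bound holds for $\psi_T(\delta)$ when all outcomes are observed.*

*Proof.* Let $\tau$ be either the constant $T$ or the geometric time. We construct two populations whose data are hard to distinguish but whose effects differ.

**Step 1: the chain.** Let $\lambda>0$ be small, to be chosen in Step 3. For $x\in[-1,1]$ put $a_\pm=\lambda(1\pm x)$. The states are $0,\dots,m$. From state $u$ the chain moves to $u+D_t$ if that is a state, and otherwise stays put. There are two exceptions: a move out of $0$ succeeds only with probability $a_+$, and a move out of $m$ only with probability $a_-$. Define
$$
g_t(x)=\mathbb P(U_{t+1}=m\mid U_1=m,\overline D_t)-\mathbb P(U_{t+1}=m\mid U_1=0,\overline D_t).
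$$

Let $K_\pm$ be the transition matrices for $D_t=\pm1$; the matrix for $D_t=0$ is the identity. For $1\le j\le m$ let $f_j(u)=\mathbb 1(u\ge j)$. Then
$$
\begin{aligned}
K_+f_j&=f_{j-1}\quad(j>1),&\qquad K_+f_1&=a_++(1-a_+)f_1,\\
K_-f_j&=f_{j+1}\quad(j<m),&\qquad K_-f_m&=(1-a_-)f_m .
\end{aligned}
$$
Apply these matrices to $f_m$ in reverse time order. The index $j$ performs a walk on $\{1,\dots,m\}$, starting at $m$, with steps $-D_t,\dots,-D_1$. Steps that would leave this interval are blocked. Let $N_+$ count the blocked downward steps and $N_-$ the blocked upward steps. Additive constants cancel in $g_t$, and $f_j(m)-f_j(0)=1$. Hence
$$
g_t(x)=(1-a_+)^{N_+}(1-a_-)^{N_-},\qquad\Big|N_+-N_--\sum_{s\le t}D_s\Big|\le m.\tag{7}
$$
The counts do not depend on $x$, so $g_t$ is a polynomial in $x$.

**Step 2: two populations.** For an entire function $f$ define
$$
L_kf=\frac1\pi\int_0^\pi f(\cos\phi)\cos(k\phi)\,d\phi .
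$$
This is the coefficient of $z^{-k}$ in the Laurent series of $f\{(z+z^{-1})/2\}$. Consequently, for $0<r\le1$,
$$
|L_kf|\le\frac{r^k}{2\pi}\int_0^{2\pi}\Big|f\Big(\frac{re^{i\phi}+r^{-1}e^{-i\phi}}2\Big)\Big|\,d\phi.\tag{8}
$$

A subject's type consists of a uniform angle $\phi\in[0,\pi]$ and an independent fair sign $\sigma$. Set $x=\cos\phi$. The chain starts at $m$ if $\sigma=1$, and at $0$ otherwise. In population $\mathbb P_\pm$, the outcome $Y_t$ is Bernoulli with mean
$$
\tfrac12\pm\tfrac14\,\sigma\cos(k\phi)\,\mathbb 1(U_{t+1}=m).
$$
Both populations satisfy A1 and A2. Covariates and treatments are independent of the type, so with or without the intervention,
$$
\mathbb E_\pm(Y_t\mid\overline X_t,\overline A_t)=\tfrac12\pm\tfrac18L_kg_t.\tag{9}
$$

**Step 3: the effects differ.** Write $\mathbb E_\delta$ for expectation under the intervention. The index walk then has stationary law $\nu(j)\propto\Lambda^{-j}$. Its long-run blocking rates are $u_+=q_+\nu(1)$ and $u_-=q_-\nu(m)$, and their ratio is $\Lambda^m$. Set
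$$
\chi=\frac{u_++u_-}{u_+-u_-}=\frac{\rho+\rho^{-1}}2,\qquad s_t=\lambda t(u_+-u_-).
$$
Choose $\lambda$ so that $s_T=(k+1)/\sqrt{\chi^2-1}$. Then $\lambda\le Ck/T$, so $\lambda^2T$ is small when $T$ is large.

The index walk is finite and irreducible. Solving its Poisson equation writes each $N_\pm-tu_\pm$ as a martingale with bounded increments plus a bounded remainder. By Azuma's inequality, $\Xi=|N_+-tu_+|+|N_--tu_-|$ exceeds $s\sqrt t$ with probability at most $Ce^{-cs^2}$, for every $s>0$.

For complex $|x|\le\chi$, formula (7) gives
$$
g_t(x)=e^{-s_t(\chi+x)}e^\xi,\qquad|\xi|\le C(\lambda\Xi+\lambda^2t).
$$
The first factor has modulus at most one. The tail bound on $\Xi$ and the inequality $|e^\xi-1|\le|\xi|e^{|\xi|}$ give $\mathbb E_\delta|e^\xi-1|\le C\lambda\sqrt t\,e^{C\lambda^2t}$. Also $L_k(e^{-sx})=(-1)^kI_k(s)$, where $I_k$ is the modified Bessel function. Applying (8) with $r=\rho$, we obtain
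$$
\big|(-1)^k\,\mathbb E_\delta L_kg_t-e^{-\chi s_t}I_k(s_t)\big|\le C\rho^k\lambda\sqrt t\,e^{C\lambda^2t}.\tag{10}
$$

The quantity $\rho^{-k}e^{-\chi s}I_k(s)$ is the probability that the difference of independent Poisson variables with means $s/(2\rho)$ and $s\rho/2$ equals $k$. At $s^*=k/\sqrt{\chi^2-1}$, this difference is a sum of $k$ independent copies of a fixed variable with mean one and support $\mathbb Z$. The local central limit theorem therefore gives $e^{-\chi s^*}I_k(s^*)\ge c\rho^k/\sqrt k$.

For $t\in\mathcal J:=[Tk/(k+1),T]$ we have $s^*\le s_t\le s^*+C$. The function $I_k$ is nonnegative and increasing on $[0,\infty)$. So the main term in (10) is at least $c\rho^k/\sqrt k$ on $\mathcal J$, and is nonnegative elsewhere. For both choices of $\tau$, $\mathbb P(\tau\in\mathcal J)\ge c/k$.

Now average (10) over $\tau$, bounding the error with Cauchy–Schwarz and (4). By (9), the effects in the two populations differ by at least
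$$
c\rho^kk^{-3/2}-C\rho^kk/\sqrt T\ \ge\ (c/2)\rho^kk^{-3/2},\tag{11}
$$
where we used $k\le T^{1/6}$ and took $T$ large.

**Step 4: the data are close.** Take $r=4\lambda\sqrt T\le1$. On the contour in (8) we have $|x|\le1/r$. Thus $\lambda|x|\le1/(4\sqrt T)$ and $|a_\pm|\le1/(2\sqrt T)$. The inequality $|1-a|^2\le\exp(-2\operatorname{Re}a+|a|^2)$ and (7) give
$$
|g_t(x)|^2\le\exp\Big(m-2\lambda\operatorname{Re}x\sum_{s\le t}D_s+\frac t{4T}\Big).
$$
In the observational study the $D_s$ have mean zero, so Hoeffding's lemma yields
$$
\mathbb E|g_t(x)|^2\le e^me^{3t/(8T)}\le e^m\{1+1/(2T)\}^t .
$$
Hence $\mathbb E|g_\tau(x)|^2\le2e^m$ for both choices of $\tau$.

By (9), and since $|L_kg_t|\le1$, the Kullback–Leibler divergence between the two laws of $(\tau,\overline X_\tau,\overline A_\tau,Y_\tau)$ is at most $\mathbb E(L_kg_\tau)^2$. By (8) and Jensen's inequality,
$$
\mathbb E(L_kg_\tau)^2\le2e^mr^{2k}\le(Ck^2/T)^k .
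$$
If $n\le(cT/k^2)^k$ with $c$ small, Pinsker's inequality shows that the laws of the two samples are within total variation distance $1/2$. By Le Cam's two-point bound, the risk is at least a quarter of the difference in (11).

**Step 5: repeated outcomes.** Add two absorbing states, in which the outcome is always $0$ and always $1$, respectively. At each time before absorption, with probability $1/T$ the subject reports the Bernoulli outcome of Step 2 and enters the matching absorbing state. Otherwise the subject reports $Y_t=1/2$ and continues.

The absorption time $\tau$ is geometric. The whole record is a function of $(\tau,\overline X_\tau,\overline A_\tau,Y_\tau)$ and of independent variables with the same law in both populations, so Step 4 applies. The effects at time $T$ differ by $\frac14|\mathbb E_\delta\{\mathbb 1(\tau\le T)L_kg_\tau\}|$. Since every $t\in\mathcal J$ is at most $T$, the bound (11) is unchanged. ∎

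*Proof of Theorem 5.1.* **Upper bounds.** Suppose $\kappa\to\infty$. Fix $\iota\in(0,1)$ and take $k=\lfloor(1-\iota)\kappa\rfloor$ in Theorem 4.1. Then
$$
\mathbb E\Delta\le(66T^{-\iota})^{\kappa/2},
$$
and the $\kappa$-th root of this bound tends to zero. Hence the risk tends to zero, and its $\kappa$-th root has upper limit at most $\rho_b(\delta)^{1-\iota}$. Let $\iota\to0$, and let $b$ decrease to the relevant cutoff in Theorem 3.2.

**Lower bounds.** If $\kappa$ is bounded along a subsequence, apply Lemma A.2 with a fixed $k\ge1+\sup\kappa$. The risk then stays bounded away from zero, which completes (a).

Under the conditions of (b)–(d), take $k=\lceil(1+\iota)\kappa\rceil=T^{o(1)}$. Eventually $k\le T^{1/6}$ and $(cT/k^2)^k\ge n$. So the $\kappa$-th root of the risk has lower limit at least $\rho^{1+\iota}$, and we let $\iota\to0$. As $\eta\to0$, $\rho$ tends to $\rho_{S-1}(\delta)$. At $\eta=1/2$ we have $p\equiv1/2$ and $\rho=\rho_{(S-1)/2}(\delta)$. Part (e) follows from the last statement of Lemma A.2, applied with $S-2$ in place of $S$. ∎

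*Proof of Corollary 5.1.* The upper bounds follow from Corollary 4.1, letting $b$ decrease to its cutoff. For the lower bound, let $k$ be the largest integer for which the risk bound $c\rho^kk^{-3/2}$ of Lemma A.2 exceeds $\varepsilon$. Then $\liminf_T\log n^*(\varepsilon,T)/\log T\ge k$, and $k\sim\log(1/\varepsilon)/\log(1/\rho)$ as $\varepsilon\to0$. Finally let $\eta\to0$. ∎

### A.5 Proof of Theorem 5.2

**(a)** Use states $\{0,1\}$ and no covariates. Let $U_1=1$ and $Y_t=U_{t+1}$, and make state $0$ absorbing. A subject of type $\phi\in[0,\pi]$ remains in state $1$ with probability $xA_t$, where $x=\cos^2(\phi/2)$. Thus $\psi_{at}=\mathbb E(x^T)$.

Put $N=\lceil\sqrt T\rceil$, and let $F_N(\phi)=\sum_{|j|<N}(1-|j|/N)e^{ij\phi}\ge0$ be the Fejér kernel. Consider the two type densities $F_N(\phi)\{1\pm\cos(2N\phi)\}/\pi$. Their difference is
$$
\frac2\pi\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\cos\{(2N+j)\phi\}.
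$$
All frequencies here exceed $N$, while $x^\ell$ is a cosine polynomial of degree $\ell$. So the two populations have the same moments of $x$ up to order $N$.

Unless $A_1=\cdots=A_{N+1}=1$, the conditional probability of any outcome sequence is a polynomial in $x$ of degree at most $N$. The total variation distance between the laws of the two samples is therefore at most $n2^{-N-1}\le1/2$.

On the other hand, $\pi^{-1}\int_0^\pi x^T\cos(j\phi)\,d\phi=4^{-T}\binom{2T}{T+j}$. Hence the two values of $\psi_{at}$ differ by at least
$$
2N\,4^{-T}\binom{2T}{T+3N}\ \longrightarrow\ \frac{2e^{-9}}{\sqrt\pi}>0 .
$$
Le Cam's two-point bound proves (a).

**(b)** Use the same populations, but let a subject remain in state $1$ with probability $x$ regardless of treatment. Then $\psi_T(\delta)=\mathbb E(x^T)$ for every $\delta$. The laws of the observed data agree unless at least $N+1$ outcomes are recorded, which has probability $2^{-N-1}$. The rest of the argument is the same. ∎
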